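# The Section Error Rate of Sparse Superposition Codes with Exponential Power Allocation Near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse superposition codes (SPARCs) with a Gaussian design and an exponentially decaying power allocation achieve the AWGN channel capacity under approximate message passing (AMP) decoding. We determine the smallest section error rate that any decoder can attain for these codes as the rate tends to capacity, with $L$ sections of size $M=L^{a}$ and a fixed signal-to-noise ratio. When the rate is within $O(n^{-1/2})$ of capacity, where $n$ is the block length, there is a sharp transition at an explicit exponent $a^*$. For $a\le a^*$, the optimal section error rate converges to the constant predicted by state evolution. For $a>a^*$ it does not concentrate: it converges in law to the location of the maximum of an Ornstein–Uhlenbeck process with linear drift on an explicit interval. Consequently, if $a>a^*$ and the gap from capacity is a positive multiple of $n^{-1/2}$, AMP departs from its state evolution within $O(\sqrt n)$ iterations. At larger gaps the optimal error rate again follows state evolution, and it vanishes only if the gap is $n^{-o(1)}$.

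## I. Introduction

The additive white Gaussian noise (AWGN) channel adds independent $\mathcal N(0,\sigma^2)$ noise to inputs of average power at most $P$. With $\mathsf{snr}=P/\sigma^2$, its capacity is $\mathcal C=\frac12\log(1+\mathsf{snr})$.

Joseph and Barron [1] introduced SPARCs for this channel. They showed that with equal section powers and a large enough polynomial section size, least squares decoding has vanishing section error rate at any gap from capacity $n^{-b}$ with $b<1/2$. The efficient decoders that followed reach capacity by letting the powers decay exponentially. These include adaptive successive decoding [2], its soft-decision version [3], and AMP [4], [5]. Rush and Venkataramanan [6] proved a large deviations bound for the section error rate of AMP with this allocation. Bounds of the same type were later obtained for spatially coupled designs [8] and for vector AMP [9].

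Two features of [6] motivate our work. First, the bound there weakens as $M$ grows with $L$ fixed, and simulations from [7] show the error rate parting from the state evolution prediction at about $M=L$. Second, for $M=L^a$ the bound needs a gap from capacity of order at least $\sqrt{\log\log n/\log n}$. In each case the cause could lie in the proof, in the decoder, or in the code. We therefore ask about the code itself:

*As the rate tends to capacity, for which $L$ and $M$ does the section error rate of the best decoder concentrate, and what is its limit?*

We answer this question when $M$ grows at least polynomially in $L$ and $\log M=L^{o(1)}$. Within $O(n^{-1/2})$ of capacity, concentration is lost beyond $M=L^{a^*}$, where

$$a^*=\frac12\Big(\frac{\mathsf{snr}+3}{\mathsf{snr}-1}\Big)^2\qquad\text{if }\mathsf{snr}\ge3+2\sqrt3 .$$

The formula for smaller $\mathsf{snr}$ is given in Section II.

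Existing exact results do not cover this regime. The replica formulas of [10], [11] give the free energy to precision $o(n)$ for a fixed prior, and determine the error when the replica potential has a unique optimizer. For our code, every noise level is an approximate fixed point of state evolution, and free energies must be compared to precision $o(\sqrt n)$. The outcome also differs from the all-or-nothing behavior of equal-amplitude sparse regression [12]. The closest analogues are the normal approximation [13] and its form at a corner point of the two-user Gaussian channel [14], where finitely many rate constraints are tight. Here $L$ nested constraints are tight at once. To our knowledge, no limit law for the section error rate of this code has been given before.

### A. The sparse regression codebook

The design matrix $A$ has $n$ rows, $ML$ columns and i.i.d. $\mathcal N(0,1/n)$ entries. Its columns form $L$ sections $A_{(1)},\dots,A_{(L)}$ of size $M$. A message $\beta$ has one nonzero entry in each section $\beta_{(\ell)}$, equal to $\sqrt{nP_\ell}$. The rate in nats is $R=(L\log M)/n$. As in [6],

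$$P_\ell=v_{\ell-1}-v_\ell,\qquad v_\ell:=\sigma^2e^{2\mathcal C(L-\ell)/L}.\tag{1.1}$$

The receiver sees $A$ and $y=A\beta+w$, where $w\sim\mathcal N(0,\sigma^2I_n)$. Probabilities are over $A$, $w$ and a uniformly chosen message. The section error rate of an estimate $\hat\beta$ is

$$\mathcal E_{sec}=\frac1L\sum_{\ell=1}^L\mathbf 1\{\hat\beta_{(\ell)}\ne\beta_{(\ell)}\}.$$

### B. Notation and assumptions

Put $m=\log M$ and $\Delta_R=(\mathcal C-R)/\mathcal C$. Throughout, $P$ and $\sigma^2$ are fixed, $L\to\infty$, $R\to\mathcal C$, and

$$\frac{\log M}{\log L}\to a\in(0,\infty],\qquad \log M=L^{o(1)},\tag{1.2}$$

$$\sqrt n\,(\mathcal C-R)\to g\in[-\infty,\infty],\qquad |\mathcal C-R|+n^{-1/2}=n^{-b+o(1)},\quad b\in[0,\tfrac12].\tag{1.3}$$

Thus $n=L^{1+o(1)}$, and $b=1/2$ when $g$ is finite. Every sequence with $R\to\mathcal C$ has a subsequence satisfying (1.3). We read $b/a$ as $0$ when $a=\infty$.

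The letter $K$ denotes constants depending only on $\mathsf{snr}$ and $a$. An event is *negligible* if its probability is $O(M^{-k})$ for every $k$. "With high probability" means with probability tending to one. The $\mathcal N(0,vI_n)$ density is $\phi_v$.

### C. The decoders and state evolution

The *optimal decoder* chooses the entry of largest posterior probability in each section.

The AMP decoder of [5], [6] starts from $\beta^0=0$ and $\mathbf z^0=y$. Section $\ell$ of $\beta^{t+1}$ is $\sqrt{nP_\ell}$ times the softmax of $\sqrt{nP_\ell}\,(\beta^t+A^{\mathsf T}\mathbf z^t)_{(\ell)}/\tau_t^2$, and

$$\mathbf z^{t+1}=y-A\beta^{t+1}+\frac{\mathbf z^t}{\tau_t^2}\Big(P-\frac{\|\beta^{t+1}\|^2}{n}\Big).$$

The constants $\tau_t$ are given by *state evolution*:

$$\tau_0^2=\sigma^2+P,\qquad \tau_{t+1}^2=\sigma^2+\sum_{\ell=1}^LP_\ell\,\mathrm{mmse}(nP_\ell/\tau_t^2).\tag{1.4}$$

Here $\mathrm{mmse}(s)$ is the minimum mean squared error in estimating a uniformly random standard basis vector $\mathbf e_J\in\mathbb R^M$ from $\sqrt s\,\mathbf e_J+\mathcal N(0,I_M)$. Write $\tau_t^2=\sigma^2e^{2\mathcal C\theta_t}$. Up to $o(1)$, $\theta_t$ is the fraction of sections below the decoding threshold $nP_\ell/\tau_t^2=2m$. It is therefore the predicted section error rate.

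### D. Structure of the paper and main contributions

- Section II gives the error exponents of a single section and locates the limit of state evolution.
- Section III states the main result, Theorem 1, and its consequences for AMP and for the gap from capacity.
- Section IV proves the theorem by comparing overlapping blocks of sections, using an exact scale invariance of (1.1).
- Section V proves the main technical lemma. It shows that each section has the exponents of an orthogonal code whose noise level is random.

## II. Bounds for a single section and for state evolution

Define

$$\psi(z)=\begin{cases}1-2z,&0<z\le1/3,\\ (1-z)^2/(4z),&1/3\le z\le1,\\ (\sqrt z-1)^2,&1\le z<4.\end{cases}$$

For $z>1$ this is the error exponent of orthogonal signals [15]. For $z<1$ it is the corresponding resolvability exponent, cf. [16], [17]. We need these exponents under one-sided hypotheses.

**Lemma 1.** *Let $J$ be uniform on $\{1,\dots,M\}$. Given $J$, let $c_1,\dots,c_M$ be independent, with $c_J\sim Q_1$ and all others distributed as $Q_0$. Let $\Lambda=dQ_1/dQ_0$, and let $\pi$ be the posterior law of $J$. Fix $z$ and let $M\to\infty$. Below, $N$ is a standard normal variable defined jointly with $c_J$.*

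**(E)** *Suppose $s\ge(2z-o(1))m$ and $0\le p=o(1)$. Suppose a statistic $S$ is standard normal under $Q_0$, and $S(c_J)\ge(\sqrt s+N)/\sqrt{1+p}$ outside a negligible event. Then:*

- *(i) if $1<z<4$, then $\mathbb P(\arg\max_kS(c_k)\ne J)\le M^{-\psi(z)+o(1)}$;*
- *(ii) if $0<z<1$, then $D(P_{c_1,\dots,c_M}\,\|\,Q_0^{\otimes M})\ge M^{-\psi(z)-o(1)}$.*

**(H)** *Suppose $0\le s\le(2z+o(1))m$. Suppose $\Lambda(c_J)\le\tilde\Lambda$ outside a negligible event, where $\tilde\Lambda\ge0$ and*

$$\mathbb E[\tilde\Lambda\mid N]=\int e^{hN-h^2/2}\,\varpi(dh)$$

*for a measure $\varpi$ on $[\sqrt s,\infty)$ of mass at most $e^{s+o(m)}$. Then:*

- *(iii) if $0<z<1$, then $\mathbb E\pi_J\le M^{-\psi(z)+o(1)}$;*
- *(iv) if $1<z<4$, then $H(J\mid c_1,\dots,c_M)\ge M^{-\psi(z)-o(1)}$.*

*The $o(1)$ terms depend only on $z$ and on the rates in the hypotheses.*

*Proof.* See Appendix A. ∎

For $\gamma\in[0,1)$, define $u_\pm(\gamma)\ge0$ by $\psi(e^{\pm2\mathcal Cu_\pm(\gamma)})=\gamma$. Explicitly,

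$$u_+(\gamma)=\frac{\log(1+\sqrt\gamma)}{\mathcal C},\qquad u_-(\gamma)=\begin{cases}\frac1{\mathcal C}\log(\sqrt\gamma+\sqrt{1+\gamma}),&\gamma\le1/3,\\[2pt] \frac1{2\mathcal C}\log\frac2{1-\gamma},&\gamma\ge1/3.\end{cases}$$

Both functions are continuous, strictly increasing and zero at $0$. Let $\Gamma\in(0,1)$ solve $u_-(\Gamma)+u_+(\Gamma)=1$. Solving gives

$$\sqrt\Gamma=\begin{cases}\dfrac{\mathsf{snr}-1}{\mathsf{snr}+3},&\mathsf{snr}\ge3+2\sqrt3,\\[8pt] \dfrac{e^{\mathcal C}}{\sqrt{2+2e^{\mathcal C}}-1}-1,&\text{otherwise.}\end{cases}$$

Set

$$a^*=\frac1{2\Gamma},\qquad\theta^*=u_-(\Gamma).$$

When $b/a<\Gamma$, also set

$$\theta_-=u_-(b/a),\qquad\theta_+=1-u_+(b/a),$$

so that $\theta_-<\theta^*<\theta_+$.

**Lemma 2.** *Assume (1.2)–(1.3), and let $\theta_\infty=\lim_{t\to\infty}\theta_t$.*

- *(a) If $b/a\ge\Gamma$, then $\theta_\infty\to\theta^*$.*
- *(b) If $b/a<\Gamma$ and $g<0$, then $\theta_\infty\to\theta_+$.*
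- *(c) If $b/a<\Gamma$ and $g>0$, then $\theta_\infty\to\theta_-$. Moreover, $\theta_{t_n}\to\theta_-$ for any $t_n\ge4\mathcal C/\Delta_R$.*

*Proof.* See Appendix B. ∎

## III. Performance of the optimal decoder

Let $X$ be the stationary Ornstein–Uhlenbeck process, that is, the continuous centered Gaussian process with

$$\mathbb E\,X(\theta)X(\theta')=\tfrac12e^{-2\mathcal C|\theta-\theta'|}.$$

**Theorem 1.** *Consider the Gaussian SPARC with allocation (1.1), where $R\to\mathcal C$ and (1.2)–(1.3) hold. There is a statistic $\hat\theta=\hat\theta(A,y)\in[0,1]$ with the following properties.*

**(a)** *The optimal decoder has $\mathcal E_{sec}=\hat\theta+o_P(1)$. Every sequence of decoders has $\mathcal E_{sec}\ge\hat\theta-o_P(1)$.*

**(b)** *If $b/a\ge\Gamma$, then $\hat\theta\to\theta^*$ in probability. This includes the case where $g$ is finite and $a\le a^*$.*

**(c)** *If $b/a<\Gamma$, then $\hat\theta$ converges in probability to $\theta_-$ when $g=+\infty$, and to $\theta_+$ when $g=-\infty$.*

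**(d)** *In the remaining case, where $g$ is finite and $a>a^*$,*

$$\hat\theta\ \xrightarrow{\ d\ }\ \Theta:=\operatorname*{arg\,max}_{\theta_-\le\theta\le\theta_+}\{X(\theta)-g\theta\}.\tag{3.1}$$

*Proof.* See Section IV. ∎

**Remarks.**

1. By Girsanov's theorem, the increments of $X(\theta)-g\theta$ on $[\theta_-,\theta_+]$ have a law equivalent to that of a scaled Brownian motion. So the maximizer is almost surely unique, and its law is equivalent to Lebesgue measure on this interval. In case (d), the smallest achievable value of $\mathbb P(\mathcal E_{sec}>\epsilon)$ therefore tends to $\mathbb P(\Theta>\epsilon)$.

2. As $a\downarrow a^*$, Brownian scaling shows that $(\Theta-\theta_-)/(\theta_+-\theta_-)$ tends to the arcsine law. For $a=\infty$ the interval is all of $[0,1]$.

3. The proof shows that, up to $o_P(L)$ sections, the errors are exactly the last $\hat\theta L$ sections. The receiver can thus tell which sections it has lost.

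4. The achievability statements concern the optimal decoder, for which we give no efficient algorithm. For AMP we prove lower bounds only.

### A. Effects of $L,M$ on decoding performance

By Lemma 2, state evolution gives the optimal error rate in cases (b) and (c). In case (d) no deterministic prediction can do so. Some values of the critical exponent are:

| $\mathsf{snr}$ | 1 | 3 | 7 | 11.1 | 15 | 31 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $a^*$ | 15.2 | 3.47 | 1.39 | 0.97 | 0.83 | 0.64 | 0.5 |

For example, take $\mathsf{snr}=15$ and $g$ finite. For $a\le0.82$ the optimal error rate tends to about $0.585$. For $a=2$ its limit is spread over about $[0.347,0.708]$.

The experiment in [6, Fig. 2] has $\mathsf{snr}=11.1$ and loses concentration near $M=L$, which is close to $M=L^{a^*}$. That experiment uses AMP at a rate well below capacity. Theorem 1 does not cover it, and the numerical agreement may be accidental.

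### B. Consequences for AMP decoding

For a bounded number of iterations at a fixed rate below capacity, the squared error of AMP concentrates on $\tau_t^2-\sigma^2$ [6]. Near capacity, this cannot persist until state evolution has converged.

**Corollary 1.** *In the setting of Theorem 1, let $a>a^*$ and $0<g<\infty$. Let $t=t_n\ge4\mathcal C/\Delta_R$, a threshold of order $\sqrt n$. Then for every $\epsilon>0$,*

$$\liminf_{n\to\infty}\,\mathbb P\Big(\frac{\|\beta^t-\beta\|^2}{n}>\tau_t^2-\sigma^2+\epsilon\Big)\ge\mathbb P\big(\sigma^2(e^{2\mathcal C\Theta}-e^{2\mathcal C\theta_-})>\epsilon\big).$$

*The right side tends to $1$ as $\epsilon\downarrow0$.*

The proof is at the end of Section IV.

### C. Gap from capacity

Since $u_-(\gamma)>0$ for $\gamma>0$, Theorem 1 immediately gives the following.

**Corollary 2.** *In the setting of Theorem 1, some decoder has $\mathcal E_{sec}\to0$ in probability if and only if $g=+\infty$ and $b/a=0$.*

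For $M=L^a$, the condition says that $R<\mathcal C$ and $\mathcal C-R=n^{-o(1)}$. So the absence of a polynomial gap in [6] is forced by the code. Equal powers do allow a polynomial gap [1], so this loss is a cost of the allocation (1.1).

## IV. Proof of Theorem 1

We attach a free energy to each block of consecutive sections, and show that the decodable sections of a block end at a sharp front. Scale invariance keeps the front away from both ends of the block. Among the positions left to it, the front selects the one where the remaining interference plus noise is smallest, after normalization and a correction for the rate.

### A. Definitions and lemmas for the proof

Let $x_\ell=A_{(\ell)}\beta_{(\ell)}$ and $r_\ell=w+\sum_{k>\ell}x_k$, so that $r_\ell\sim\mathcal N(0,v_\ell I_n)$.

For $0\le i\le j\le L$, the *window* $(i,j)$ is the problem of recovering sections $i+1,\dots,j$ from $r_i$ and $A_{(i+1)},\dots,A_{(j)}$. Its noise is $r_j$. Let $p_{i,j}$ be the density of $r_i$ given these matrices, and put

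$$Z(i,j)=M^{-i}p_{i,j}(r_i)=M^{-j}\sum_{\beta'}\phi_{v_j}\Big(r_i-\sum_{i<\ell\le j}A_{(\ell)}\beta'_{(\ell)}\Big),\qquad F(i,j)=\log Z(i,j).$$

The sum is over the messages of the window. By (1.1), windows with the same number of sections have the same law up to scale. For $k=j-i\ge1$ we may therefore define

$$H_k=H(\beta_{(i+1)}\mid r_i,A_{(i+1)},\dots,A_{(j)}),\qquad D_k=I(A_{(j)};r_i\mid A_{(i+1)},\dots,A_{(j-1)}).$$

**Lemma 3.** *We have*

$$\mathbb EF(i+1,j+1)=\mathbb EF(i,j)+n(\mathcal C-R)/L,\tag{4.1}$$

$$\mathbb E[F(i,j)-F(i+1,j)]=H_{j-i},\qquad\mathbb E[F(i,j)-F(i,j-1)]=D_{j-i},\tag{4.2}$$

$$D_k=H_k+n(\mathcal C-R)/L.\tag{4.3}$$

*Both $H_k$ and $D_k$ are non-increasing in $k$. For any deterministic sequence of windows, $F(0,L)\ge F(i,j)-O_P(1)$.*

*Proof.* Shifting a window by one section scales its observation by $e^{-\mathcal C/L}$, and hence its density by $e^{n\mathcal C/L}$. Since $M=e^{nR/L}$, this gives (4.1).

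The ratio $Z(i+1,j)/Z(i,j)$ is the posterior probability of the true value of section $i+1$. The ratio $Z(i,j)/Z(i,j-1)$ is the likelihood ratio that defines $D_{j-i}$. These facts give (4.2), and then (4.3) follows from (4.1). Conditioning on more matrices reduces entropy, which gives the monotonicity.

Finally, $Z(0,L)\ge Z(i,L)$ and $\mathbb E[Z(i,j)/Z(i,L)]=\mathbb E\int p_{i,j}=1$. Apply Markov's inequality. ∎

The remaining lemmas concern a sequence of windows with $(j-i)/L\to\omega\in(0,1]$. We choose units so that $v_j=1$, and write the window as $y=A\beta+w$ with $w\sim\mathcal N(0,I_n)$.

Let $\mathcal D=(A,y)$, and let $\mu$ be the posterior. Let $\beta',\beta''$ be independent draws from $\mu$, with residuals $w'=y-A\beta'$ and $w''=y-A\beta''$. We write $\mathbb E'$ for the average over these draws. Given $\mathcal D$, the messages $\beta,\beta',\beta''$ are i.i.d. In particular, $\|w'\|^2/n$ has bounded moments of all orders, so the $o_P$ estimates below pass through conditional expectations.

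Chi-square tail bounds and a union bound show that, with high probability, every column of $A$ has norm at most $2$, and

$$\|w\|\le2\sqrt n,\qquad\|A\beta'\|\le K\sqrt n,\qquad\|A(\beta-\beta')_{\le\ell}\|\le K\|(\beta-\beta')_{\le\ell}\|\tag{4.4}$$

for all messages $\beta'$ and all $\ell$. The subscripts ${\le}\ell$ and ${>}\ell$ denote restriction to those sections.

Let $\hat w=\mathbb E'w'$. Define the *depth* of section $\ell$ and the *front* of the window by

$$d_\ell=\frac{j-\ell}L,\qquad\hat\theta=\text{the point of }\Big[0,\frac{j-i}L\Big]\text{ nearest to }\frac1{2\mathcal C}\log\frac n{\|\hat w\|^2}.$$

Put $\hat q=e^{-2\mathcal C\hat\theta}$. The statistic in Theorem 1 is the front of the window $(0,L)$.

Jensen's inequality gives $\|\hat w\|^2\le n+o_P(n)$. Also $\langle\hat w,y\rangle=\mathbb E[\langle w,y\rangle\mid\mathcal D]=n+o_P(n)$ and $\|y\|^2=ne^{2\mathcal C\omega}+o_P(n)$. By Cauchy–Schwarz, $\|\hat w\|^2\ge ne^{-2\mathcal C\omega}-o_P(n)$. Hence

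$$\|\hat w\|^2=n\hat q+o_P(n).\tag{4.5}$$

**Lemma 4.** *There is an event $\Omega$ of probability tending to one such that the following hold for each fixed $\gamma\in(0,1)$, uniformly in $i<\ell\le j$.*

- *(a) $\mathbb P\big(\Omega,\ d_\ell\ge\hat\theta+u_+(\gamma),\ \beta'_{(\ell)}\ne\beta_{(\ell)}\big)\le M^{-\gamma+o(1)}$.*
- *(b) $\mathbb P\big(\Omega,\ d_\ell\le\hat\theta-u_-(\gamma),\ \beta'_{(\ell)}=\beta_{(\ell)}\big)\le M^{-\gamma+o(1)}$.*
- *(c) If $\mathbb P(d_\ell\le\hat\theta+u_+(\gamma))$ is bounded away from zero, then $H(\beta_{(\ell)}\mid\mathcal D)\ge M^{-\gamma-o(1)}$.*
- *(d) If $\mathbb P(d_\ell\ge\hat\theta-u_-(\gamma))$ is bounded away from zero, then $I(A_{(\ell)};y\mid A_{-\ell})\ge M^{-\gamma-o(1)}$, where $A_{-\ell}$ denotes the other sections of the window.*

This lemma is proved in Section V. Taking $\gamma$ arbitrarily small in (a) and (b) gives

$$\frac1L\sum_\ell\Big|\mathbf 1\{\beta'_{(\ell)}=\beta_{(\ell)}\}-\mathbf 1\{d_\ell\ge\hat\theta\}\Big|\to0\quad\text{in }L^1.\tag{4.6}$$

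The next lemma shows that sections far from the front can be removed at little cost.

**Lemma 5.** *Fix $\gamma\in(0,1)$ and $\epsilon>0$, and let $i\le i'\le j'\le j$. Let $\mathcal B$ be the event that $d_\ell\ge\hat\theta+u_+(\gamma)$ for all $\ell\in(i,i']$, and $d_\ell\le\hat\theta-u_-(\gamma)$ for all $\ell\in(j',j]$. Then*

$$\mathbb P\big(\mathcal B,\ F(i,j)-F(i',j')>(1+LM^{-\gamma})L^\epsilon\big)\to0.$$

*Proof.* For a message $\beta'$, let $S_1$ be its set of wrong sections in $(i,i']$, and $S_2$ its set of correct sections in $(j',j]$. Let $Z_{S_1,S_2}$ be the contribution to $Z(i,j)$ of the messages with given $S_1,S_2$. Put $k=\lceil(1+LM^{-\gamma})L^{\epsilon/2}\rceil$.

Lemma 4(a),(b) and Markov's inequality show that a posterior draw has $\mathbb P(\mathcal B,\ |S_1|+|S_2|>k)\to0$. So on $\mathcal B$, outside an event of vanishing probability,

$$Z(i,j)\le2\sum_{|S_1|+|S_2|\le k}Z_{S_1,S_2}.\tag{4.7}$$

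Fix $S_1,S_2$, and write $x_S=\sum_{\ell\in S}x_\ell$ and $P_S=\sum_{\ell\in S}P_\ell$. Let $f_1$ and $f_2$ be the densities of $r_{i'}+x_{S_1}-x_{S_2}$ and $r_{i'}-x_{S_2}$, given the matrices of the window $(i',j')$.

Average $Z_{S_1,S_2}$ over the untransmitted columns outside $(i',j']$. The quantity $Z(i',j')$ does not depend on these columns. Each wrong section contributes a factor of at most $M$ and adds $P_\ell$ to the Gaussian variance. The average is therefore at most $M^{|S_1|}Z(i',j')\,Y_1Y_2$, where

$$Y_1=\frac{f_1(r_{i'}+x_{S_1}-x_{S_2})}{f_2(r_{i'}-x_{S_2})},\qquad Y_2=\frac{f_2(r_{i'}-x_{S_2})}{p_{i',j'}(r_{i'})}.$$

Since $x_{S_1}$ is independent of $r_{i'}-x_{S_2}$ and of these matrices, $\mathbb EY_1=\mathbb E\int f_1=1$.

The variable $Y_2$ is the density of the joint law of $x_{S_2}$ and the data of $(i',j')$, relative to the product of their laws. Those data depend on $x_{S_2}$ only through $r_{j'}$. Data processing for the $\chi^2$ divergence gives

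$$\mathbb EY_2\le(1-P_{S_2}/v_{j'})^{-n}\le e^{nP_{S_2}}\le e^{K|S_2|m}.$$

By the Jensen and Cauchy–Schwarz inequalities, $\mathbb E\sqrt{Z_{S_1,S_2}/Z(i',j')}\le e^{Kkm}$. The sum in (4.7) has at most $(L+1)^k\le e^{Kkm}$ terms. Subadditivity of the square root and Markov's inequality show that this sum is at most $e^{Kkm}Z(i',j')$ with high probability, after increasing $K$. Since $m=L^{o(1)}$, the lemma follows. ∎

**Lemma 6.** *(a) $\operatorname{Var}F(i,j)\le Kn$.*

*(b) Let $i\le\ell\le j$ with $d_\ell\to d$, and suppose $d-\delta-o_P(1)\le\hat\theta\le d+o_P(1)$. Then $U=F(i,j)-F(\ell,\ell)$ satisfies*

$$\limsup\,n^{-2}\,\mathbb E(U-\mathbb EU)^4\le K\delta^2.$$

*Proof.* By symmetry, fix $\beta$. We use the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ [21] in the variables $w$ and $G=\sqrt nA$. Applying it to $(f-\mathbb Ef)^2$ also gives $\mathbb E(f-\mathbb Ef)^4\le K\,\mathbb E\|\nabla f\|^4$.

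The gradients of $F(i,j)$ are $-\hat w$ and $-n^{-1/2}\mathbb E'[w'(\beta-\beta')^{\mathsf T}]$. Their squared norms are at most $K\mathbb E'\|w'\|^2$, which proves (a).

For (b), put $q_0=e^{-2\mathcal Cd_\ell}$, so that $F(\ell,\ell)=\text{const}-\frac12q_0\|r_\ell\|^2$ with $r_\ell=w+A\beta_{>\ell}$. Then $\nabla_wU=q_0r_\ell-\hat w$, and

$$-\sqrt n\,\nabla_GU=\mathbb E'[w'(\beta-\beta')_{\le\ell}^{\mathsf T}]+(\hat w-q_0r_\ell)\beta_{>\ell}^{\mathsf T}-\mathbb E'[w'(\beta'_{>\ell})^{\mathsf T}].\tag{4.8}$$

By (4.6) and exchangeability,

$$\|(\beta-\beta')_{\le\ell}\|^2=o_P(n),\qquad 0\le\langle\beta'_{>\ell},\beta''_{>\ell}\rangle\le K\delta n+o_P(n).$$

Let $r'_\ell=y-A\beta'_{\le\ell}$. By (4.4), $\|r'_\ell-r_\ell\|=o_P(\sqrt n)$. The variable $\langle w',r'_\ell\rangle$ has the law of $\langle w,r_\ell\rangle=n+o_P(n)$. Hence $\langle\hat w,r_\ell\rangle=n+o_P(n)$. Since $\|r_\ell\|^2=n/q_0+o_P(n)$, equation (4.5) gives

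$$\|\hat w-q_0r_\ell\|^2=n(\hat q-q_0)+o_P(n)\le K\delta n+o_P(n).$$

The first term of (4.8) has squared Frobenius norm $o_P(n^2)$. For the second, the bound is $K\delta n^2+o_P(n^2)$. For the third, the squared norm is

$$\mathbb E'\big[\langle w',w''\rangle\langle\beta'_{>\ell},\beta''_{>\ell}\rangle\big]\le K\delta n^2+o_P(n^2).$$

Thus $\|\nabla U\|^2/n\le K\delta+o_P(1)$. This variable has bounded moments of all orders, so (b) follows. ∎

**Lemma 7.** *Suppose $\gamma\in[0,1)$, $\gamma\le b/a$ and $u_-(\gamma)+u_+(\gamma)\le\omega$. Then*

$$u_-(\gamma)-o_P(1)\le\hat\theta\le\omega-u_+(\gamma)+o_P(1).$$

*Proof.* The case $\gamma=0$ is trivial, so assume $\gamma>0$. Then $a<\infty$. Fix $\gamma'\in(0,\gamma)$, choose $\delta>0$ with $u_-(\gamma')+u_+(\gamma')+3\delta\le\omega$, and put $k=\lfloor\delta L\rfloor$.

If $\hat\theta\ge u_-(\gamma')+\delta$, Lemma 5 with exponent $\gamma'$ applies to the last $k$ sections. Otherwise it applies to the first $k$. So for every $\epsilon>0$, with high probability,

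$$\min\{F(i,j)-F(i+k,j),\ F(i,j)-F(i,j-k)\}\le L^{1-a\gamma'+\epsilon}.$$

By Lemma 6(a), both differences are within $O_P(\sqrt n)$ of their means. By Lemma 3, the means are at least $kH_{j-i}$ and $kD_{j-i}$. Since $a\gamma'<1/2$, we obtain

$$\min\{H_{j-i},D_{j-i}\}\le M^{-\gamma'+o(1)}.$$

By (4.3), the two quantities differ by at most $M^{-b/a+o(1)}$. Hence *both* are at most $M^{-\gamma'+o(1)}$.

Now fix $\gamma''\in(0,\gamma')$. Apply Lemma 4(c) to the first section and Lemma 4(d) to the last, along any subsequence. The bounds just proved force

$$\mathbb P\big(d_{i+1}\le\hat\theta+u_+(\gamma'')\big)\to0,\qquad\mathbb P\big(\hat\theta\le u_-(\gamma'')\big)\to0.$$

Let $\gamma'$ and $\gamma''$ increase to $\gamma$. ∎

### B. Proof of Theorem 1

From here on, $\hat\theta$ and the depths refer to the full window $(0,L)$.

**Part (a).** Let $\pi_\ell$ be the posterior probability vector of section $\ell$. Conditioning (4.6) on $\mathcal D$ gives

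$$\frac1L\sum_\ell\big|\,\|\pi_\ell\|_2^2-\mathbf 1\{d_\ell\ge\hat\theta\}\big|\to0\quad\text{in }L^1.\tag{4.9}$$

Since $\|\pi_\ell\|_2^2\le\|\pi_\ell\|_\infty\le\|\pi_\ell\|_2$, the same holds with $\|\pi_\ell\|_\infty$ in place of $\|\pi_\ell\|_2^2$. Given $\mathcal D$, any decoder is correct in section $\ell$ with probability at most $\|\pi_\ell\|_\infty$, and the optimal decoder attains this value.

So every decoder recovers only $o_P(L)$ of the sections with $d_\ell<\hat\theta$. The optimal decoder misses only $o_P(L)$ of the others.

**Part (b).** Apply Lemma 7 with $\omega=1$ and $\gamma=\Gamma$.

**Parts (c) and (d).** Put $\gamma=b/a<\Gamma$ and $u_\pm=u_\pm(\gamma)$. Lemma 7 places $\hat\theta$ within $o_P(1)$ of $[\theta_-,\theta_+]$.

Fix an integer $k_*\ge4$, and put $\delta=(\theta_+-\theta_-)/k_*$ and $L_\delta=\lfloor L(u_-+u_++3\delta)\rfloor$. For $0\le k\le k_*-3$, define

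$$j_k=L-\Big\lfloor\frac{k(L-L_\delta)}{k_*-3}\Big\rfloor,\qquad W_k=(j_k-L_\delta,\ j_k),\qquad\vartheta_k=\theta_-+(k+3)\delta.$$

Up to $o(1)$, the window $W_k$ covers the depths from $k\delta$ to $\vartheta_k+u_+$. The window $W_0$ contains the last section, and $W_{k_*-3}$ contains the first.

Let $\hat k$ be $\lfloor(\hat\theta-\theta_-)/\delta\rfloor-1$, clipped to $[0,k_*-3]$. With high probability, $|\hat\theta-\vartheta_{\hat k}|\le4\delta$. Every section outside $W_{\hat k}$ has depth at most $\hat\theta-u_--\delta+o(1)$ or at least $\hat\theta+u_++\delta-o(1)$.

Lemma 5 therefore applies on each event $\{\hat k=k\}$, with an exponent $\gamma'>b/a$. Let $s_n=\sqrt n+n|\mathcal C-R|=L^{1-b+o(1)}$. For small $\epsilon$ we have $(1+LM^{-\gamma'})L^\epsilon=o(s_n)$, so

$$F(0,L)\le F(W_{\hat k})+o_P(s_n).$$

Combining this with the last claim of Lemma 3 gives

$$F(W_{\hat k})\ge\max_kF(W_k)-o_P(s_n).\tag{4.10}$$

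By (4.1), there is a constant $c_n$, independent of $k$, such that

$$\mathbb EF(W_k)=c_n-n(\mathcal C-R)(\vartheta_k+o(1)).\tag{4.11}$$

Suppose $g=\pm\infty$. By Lemma 6(a), the fluctuations of $F(W_k)$ are $O_P(\sqrt n)=o_P(s_n)$. So with high probability $\hat k=0$ if $g=+\infty$, and $\hat k=k_*-3$ if $g=-\infty$. Letting $\delta\to0$ proves (c).

Now suppose $g$ is finite. By Lemma 7, the front of $W_k$, in that window's own depth coordinate, lies within $o_P(1)$ of $[u_-,u_-+3\delta]$. Choose $\ell_k\in[j_k-L_\delta,j_k]$ with $(L-\ell_k)/L\to\vartheta_k$. Lemma 6(b) and (4.11) give

$$\frac{F(W_k)-c_n}{\sqrt n}=Y_{n,k}+\xi_k,\qquad Y_{n,k}=\frac{n-\|r_{\ell_k}\|^2/v_{\ell_k}}{2\sqrt n}-g\vartheta_k,$$

where $\limsup\mathbb E\xi_k^4\le K\delta^2$. A union bound over at most $1/\delta$ windows yields

$$\limsup\,\mathbb P\big(\max_k|\xi_k|>\delta^{1/8}\big)\le K\sqrt\delta.$$

For $\ell\le\ell'$, corresponding coordinates of $r_\ell$ and $r_{\ell'}$ have squared correlation $v_{\ell'}/v_\ell$. By the central limit theorem, $(Y_{n,k})_k$ converges in law to $(Y(\vartheta_k))_k$, where $Y(\theta)=X(\theta)-g\theta$.

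Let $B$ be a closed set. From (4.10),

$$\limsup\,\mathbb P(\hat\theta\in B)\le\mathbb P\Big(\max_{k:\,\operatorname{dist}(\vartheta_k,B)\le4\delta}Y(\vartheta_k)\ge\max_kY(\vartheta_k)-3\delta^{1/8}\Big)+K\sqrt\delta.$$

The process $Y$ is continuous and has a unique maximizer on $[\theta_-,\theta_+]$. So the limit superior of the right side, as $\delta\to0$, is at most $\mathbb P(\Theta\in B)$. The portmanteau theorem proves (d). ∎

### C. Proof of Corollary 1

Section $\ell$ of $\beta^t$ is $\sqrt{nP_\ell}$ times a probability vector determined by $\mathcal D$. Let $\rho_\ell$ be the mass of that vector on the true entry. Then

$$\|\beta^t_{(\ell)}-\beta_{(\ell)}\|^2\ge nP_\ell(1-2\rho_\ell),\qquad \mathbb E[\rho_\ell\mid\mathcal D]\le\|\pi_\ell\|_\infty.$$

Summing over the sections with $d_\ell<\hat\theta$ and using (4.9),

$$\frac{\|\beta^t-\beta\|^2}n\ge\sigma^2(e^{2\mathcal C\hat\theta}-1)-o_P(1).$$

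Lemma 2(c) gives $\tau_t^2\to\sigma^2e^{2\mathcal C\theta_-}$. Now apply (3.1) and the fact that $\Theta>\theta_-$ almost surely. ∎

## V. Proof of Lemma 4

We use the cavity method [18]: hide the columns of one section, and then reveal them. This requires concentration of overlaps, which is usually obtained from convexity after perturbing the model [18], [19]. Here the random length of the noise vector serves as the perturbation, and the overlaps concentrate around the random value $\hat q$. Put $\lambda=n^{1/4}$.

### A. Step 1: Concentration of residual overlaps

We show that there is a deterministic $\eta=\eta_n\to0$, with $\eta\ge1/m$, such that with high probability:

- **(R1)** some unit vector $\mathbf e$ satisfies $\mu\{w':\langle w',\mathbf e\rangle\le\sqrt{n(\hat q-\eta)}\}\le e^{-\lambda}$;
- **(R2)** $\mu\{w':\langle w',w\rangle\ge n(\hat q+\eta)\}\le e^{-\lambda}$.

By a diagonal argument, it suffices to prove this for each small fixed $\eta>0$.

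Condition on $A$, $\beta$ and $u=w/\|w\|$, with $A$ satisfying the second bound in (4.4). The length $\rho=\|w\|$ is independent of these variables, and its density is bounded by an absolute constant. Put

$$V(\beta')=\langle A(\beta'-\beta),u\rangle,\qquad\Phi(\rho)=\log\sum_{\beta'}\exp\big(-\tfrac12\|A(\beta-\beta')\|^2+\rho V(\beta')\big).$$

The summands are proportional to the posterior weights. So $\Phi$ is convex, $\Phi'(\rho)=\mathbb E'V$, and $|\Phi'|\le K\sqrt n$ on $\mathbb R$.

Let $h=n^{-1/8}$. Integrating over $\rho$ gives $\mathbb E[\Phi'(\rho+h)-\Phi'(\rho-h)]\le Kh\sqrt n$. This difference is nonnegative, so it is at most $\eta\sqrt n$ with high probability. On that event, Chernoff's bound gives

$$\mu\{|V-\mathbb E'V|\ge2\eta\sqrt n\}\le2e^{-\eta h\sqrt n}\le e^{-2\lambda}.$$

Since $\langle w'-\hat w,w\rangle=-\rho(V-\mathbb E'V)$, we have with high probability

$$\mu\{|\langle w'-\hat w,w\rangle|>4\eta n\}\le e^{-2\lambda}.\tag{5.1}$$

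In particular, $\langle w'-\hat w,w\rangle=o_P(n)$. Exchanging $w$ with $w'$ and averaging over $w'$ gives $\langle w-\hat w,\hat w\rangle=o_P(n)$. By (4.5), $\langle w,\hat w\rangle=n\hat q+o_P(n)$.

Call a residual $w''$ *typical* if

$$\mu\{w':|\langle w',w''\rangle-n\hat q|\ge\eta n\}\le e^{-2\lambda}.$$

By (5.1) with $\eta/5$ in place of $\eta$, the true noise is typical with high probability. This proves (R2). It also shows that the atypical residuals have posterior mass $o_P(1)$.

By Fubini's theorem and Markov's inequality, every $w'$ outside a set of mass $e^{-\lambda}$ has the following property: $\langle w',w''\rangle\ge n(\hat q-\eta)$ for all $w''$ outside a set of mass $e^{-\lambda}+o_P(1)$. All residuals have norm at most $K\sqrt n$, by (4.4). Averaging over $w''$ gives $\langle w',\hat w\rangle\ge n(\hat q-\eta-o_P(1))$, uniformly over these $w'$. Taking $\mathbf e=\hat w/\|\hat w\|$ proves (R1) with $3\eta$ in place of $\eta$, which suffices.

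Let $\mathcal G$ be the event that (R1) holds, every column has norm at most $2$, and every residual has norm at most $K\sqrt n$. This event is determined by $\mathcal D$. Let $\Omega$ be the event that $\mathcal G$ holds and that the residuals of both $\beta$ and $\beta'$ satisfy (R2) in the role of $w$. Then $\mathbb P(\Omega)\to1$.

### B. Step 2: Hiding one section

Fix $\ell$. Put $p=P_\ell=(e^{2\mathcal C/L}-1)e^{2\mathcal Cd_\ell}$ and $\kappa=p/(1+p)$. Let $c_1,\dots,c_M$ be the columns of $\sqrt{np}\,A_{(\ell)}$, let $J$ be the transmitted index, and put $r=w+c_J$.

Let $\mathcal D_\ell=(A_{-\ell},y)$, and let $\bar\mu$ be the conditional law of $r$ given $\mathcal D_\ell$. Given $(\mathcal D_\ell,r)$, the index $J$ is uniform, the other columns are i.i.d. with law $Q_0=\mathcal N(0,pI_n)$, and

$$c_J=\kappa r+\sqrt\kappa\,\zeta,\qquad\zeta\sim\mathcal N(0,I_n).\tag{5.2}$$

The density of (5.2) relative to $Q_0$ is

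$$\Lambda(r,c)=\frac{\phi_1(r-c)}{\phi_{1+p}(r)}=(1+p)^{n/2}\exp\Big(\langle r,c\rangle-\frac{\|c\|^2}2-\frac{\kappa\|r\|^2}2\Big).\tag{5.3}$$

For independent $r\sim\mathcal N(0,(1+p)I_n)$ and $c\sim Q_0$, Gaussian integration gives

$$\mathbb E\Lambda(r,c)^2=(1-\kappa)^{-n}\le e^{Km},\qquad\mathbb E\Lambda(r,c)^{-1}=\frac{(1-\kappa)^n}{(1-4\kappa)^{n/2}}\le e^{Km}.\tag{5.4}$$

The law of $r$ given all of $\mathcal D$ is $f\,d\bar\mu$, where

$$f(r')=\frac1{MW}\sum_{k=1}^M\Lambda(r',c_k),\qquad W=\frac1M\sum_{k=1}^M\int\Lambda(r',c_k)\,d\bar\mu(r').$$

Here $W$ is the density of the columns given $\mathcal D_\ell$, relative to $Q_0^{\otimes M}$. Its mean therefore equals its second moment under $Q_0^{\otimes M}$. By Jensen's inequality and (5.4), $\mathbb EW\le e^{Km}$.

Bound $f$ from below by keeping one untransmitted column, which is independent of $\mathcal D_\ell$. Cauchy–Schwarz and (5.4) then give $\mathbb E\int f^{-1/2}d\bar\mu\le e^{Km}$. So $\int f^{-1/2}d\bar\mu\le e^{\lambda/4}$ outside a negligible event.

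Hölder's inequality gives $\bar\mu(B)\le(\int f^{-1/2}d\bar\mu)^{2/3}(\int_Bf\,d\bar\mu)^{1/3}$. Outside that negligible event, for all sets $B$ simultaneously,

$$\int_Bf\,d\bar\mu\le e^{-\lambda}\quad\Longrightarrow\quad\bar\mu(B)\le\epsilon_n:=e^{-\lambda/6}.\tag{5.5}$$

For $q\in\eta\mathbb Z$, put $\mathcal G_q=\mathcal G\cap\{q+2\eta\le\hat q<q+3\eta\}$ and $s=n\kappa q$. Only $O(m)=M^{o(1)}$ of these events are nonempty. On $\mathcal G_q$, uniformly in $\ell$ and $q$,

$$\frac s{2m}=e^{2\mathcal C(d_\ell-\hat\theta)}+o(1).\tag{5.6}$$

Let $\mathcal H_q$ be the event that some unit vector $\mathbf e$ satisfies

$$\bar\mu\{r':\langle r',\mathbf e\rangle\le\sqrt{nq}\}\le\epsilon_n.$$

This event is determined by $\mathcal D_\ell$. Because $\bar\mu$ has finite support, the admissible vectors form an open subset of the sphere. We may thus choose $\mathbf e$ as a function of $\mathcal D_\ell$ from a countable dense set.

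On $\mathcal H_q$, let $\mathcal A_q$ be the set of $r'$ such that

$$\|r'\|^2\le2n,\qquad\langle r',\mathbf e\rangle>\sqrt{nq},\qquad\bar\mu\{r'':\langle r'',r'\rangle\ge n(q+5\eta)\}\le\epsilon_n.\tag{5.7}$$

Off $\mathcal H_q$, let $\mathcal A_q$ be empty. We claim that, outside a negligible event,

$$\mathcal G_q\Rightarrow\mathcal H_q,\qquad\mathcal G_q\text{ and (R2)}\ \Rightarrow\ r\in\mathcal A_q\text{ and }\bar\mu(\mathcal A_q)\ge\sqrt{\epsilon_n}.\tag{5.8}$$

Indeed, on $\mathcal G$ a message with index $J'$ in section $\ell$ has $r'=w'+c_{J'}$, where $\|c_{J'}\|\le K\sqrt m=o(\eta\sqrt n)$. So (R1) and (5.5) imply $\mathcal H_q$. Similarly, (R2) and (5.5) imply the third condition of (5.7) for $r$.

The first condition fails for $r$ with probability exponentially small in $n$. On $\mathcal H_q$, the second fails with conditional probability at most $\epsilon_n$. Finally, the event $\{r\in\mathcal A_q,\ \bar\mu(\mathcal A_q)<\sqrt{\epsilon_n}\}$ has probability at most $\sqrt{\epsilon_n}$. This proves (5.8). By exchangeability, it holds for the draw $\beta'$ as well.

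### C. Step 3: Showing (a) and (d)

Condition on $\mathcal D_\ell$, on the event $\mathcal H_q$. Put $S(c)=\langle c,\mathbf e\rangle/\sqrt p$ and $N=\langle\zeta,\mathbf e\rangle$. By (5.2), except with probability $\epsilon_n$,

$$S(c_J)=\frac{\sqrt\kappa\langle r,\mathbf e\rangle+N}{\sqrt{1+p}}\ge\frac{\sqrt s+N}{\sqrt{1+p}}.$$

This is the hypothesis on $S$ in Lemma 1(E).

For (a), take $z=e^{2\mathcal Cu_+(\gamma)}$. By (5.6), every $q$ for which $\mathcal G_q$ meets $\{d_\ell\ge\hat\theta+u_+(\gamma)\}$ has $s\ge(2z-o(1))m$. Let $\hat J=\arg\max_kS(c_k)$. Since $J$ and $J'$ have the same law given $\mathcal D$,

$$\mathbb P(\mathcal H_q,\ J'\ne J)\le2\,\mathbb P(\mathcal H_q,\ \hat J\ne J)\le M^{-\gamma+o(1)},$$

by Lemma 1(i). Summing over $q$ and using (5.8) proves (a).

For (d), take $z=e^{-2\mathcal Cu_-(\gamma)}$. By the hypothesis, (5.6) and (5.8), some $q$ has $s\ge(2z-o(1))m$ and $\mathbb P(\mathcal H_q)\ge M^{-o(1)}$. Since

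$$I(A_{(\ell)};y\mid A_{-\ell})=\mathbb E\,D(P_{c_1,\dots,c_M\mid\mathcal D_\ell}\,\|\,Q_0^{\otimes M}),$$

Lemma 1(ii) proves (d).

### D. Step 4: Showing (b) and (c)

Condition on a value of $\mathcal D_\ell$ with $\bar\mu(\mathcal A_q)\ge\sqrt{\epsilon_n}$, and on $r\in\mathcal A_q$. Then $r$ has law $\nu=\bar\mu(\,\cdot\mid\mathcal A_q)$. The columns form an experiment as in Lemma 1, with $\Lambda(c)=\int\Lambda(r',c)\,d\nu(r')$.

The variable $\|c_J\|^2$ stochastically dominates $\kappa\chi^2_n$, and $p=o(\eta)$. So $\|c_J\|^2\ge(1-\eta)np$ outside a negligible event. When this holds, (5.2) and (5.3) give

$$\Lambda(c_J)\le\tilde\Lambda:=e^{\eta np/2}\int\exp\Big(\kappa\langle r,r'\rangle+\sqrt\kappa\langle r',\zeta\rangle-\frac{\kappa\|r'\|^2}2\Big)\,d\nu(r').$$

Put $h(r')=\sqrt\kappa\langle r',\mathbf e\rangle$, which is at least $\sqrt s$ on $\mathcal A_q$. Integrating over $r$ and the part of $\zeta$ orthogonal to $\mathbf e$,

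$$\mathbb E[\tilde\Lambda\mid N]=e^{\eta np/2}\iint e^{\kappa\langle r,r'\rangle}\,e^{h(r')N-h(r')^2/2}\,d\nu(r)\,d\nu(r').$$

By (5.7), the mixing measure has mass at most

$$e^{\eta np/2}\big(e^{n\kappa(q+5\eta)}+\sqrt{\epsilon_n}\,e^{2n\kappa}\big)=e^{s+o(m)}.$$

This is the hypothesis on $\tilde\Lambda$ in Lemma 1(H). Let $\pi^*$ be the posterior law of $J$ in this conditioned experiment.

For (b), take $z=e^{-2\mathcal Cu_-(\gamma)}$. Every relevant $q$ has $s\le(2z+o(1))m$. Given $\mathcal D$ and $r'\in\mathcal A_q$, the index $J'$ has law $\pi^*$. So by (5.8), up to a negligible term,

$$\mathbb P(\Omega,\ \mathcal G_q,\ J'=J)\le\mathbb E\big[\pi^*_J;\ r\in\mathcal A_q,\ \bar\mu(\mathcal A_q)\ge\sqrt{\epsilon_n}\big].$$

The right side is at most $M^{-\gamma+o(1)}$ by Lemma 1(iii). Summing over $q$ proves (b).

For (c), take $z=e^{2\mathcal Cu_+(\gamma)}$. By the hypothesis, (5.6) and (5.8), some $q$ has $s\le(2z+o(1))m$ and

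$$\mathbb P\big(r\in\mathcal A_q,\ \bar\mu(\mathcal A_q)\ge\sqrt{\epsilon_n}\big)\ge M^{-o(1)}.$$

Revealing whether $r\in\mathcal A_q$ can only reduce the conditional entropy of $J$. Lemma 1(iv) proves (c). ∎

## Appendix A. Proof of Lemma 1

**(i)** Put $S_0=(\sqrt s+N)/\sqrt{1+p}$. Up to a negligible term, for any $\rho\in(0,1]$ the error probability is at most

$$\mathbb P(S_0<0)+\mathbb E\big(Me^{-S_0^2/2}\big)^\rho\le e^{-s/2}+M^\rho\exp\Big(-\frac{\rho s}{2(1+p+\rho)}\Big).$$

Take $\rho=\sqrt z-1$.

**(ii)** Fix $\xi>\sqrt z$. Let $p_0$ and $p_1$ be the probabilities of $\{S>\xi\sqrt{2m}\}$ under $Q_0$ and $Q_1$. Then $p_0\le M^{-\xi^2}$ and $p_1\ge M^{-(\xi-\sqrt z)^2-o(1)}\ge2p_0$.

Let $T=\sum_k(\mathbf 1\{S(c_k)>\xi\sqrt{2m}\}-p_0)$. Under $Q_0^{\otimes M}$ it has mean $0$ and second moment at most $Mp_0$. Under the true law it has mean $p_1-p_0$ and second moment at most $Mp_0+p_1$.

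Relative entropy dominates the squared $L^2$ distance between the square roots of the densities. By Cauchy–Schwarz, it is therefore at least

$$\frac{(p_1-p_0)^2}{2(2Mp_0+p_1)}\ge\frac1{24}\min\Big\{p_1,\frac{p_1^2}{Mp_0}\Big\}.$$

Take $\xi=2\sqrt z$ if $z\le1/3$, and $\xi=(1+z)/(2\sqrt z)$ otherwise. In both cases the bound is at least $M^{-\psi(z)-o(1)}$.

**(iii)** For $t\ge0$, the hypothesis gives

$$\mathbb E[\tilde\Lambda e^{-tN}]\le\exp\big(s-t\sqrt s+t^2/2+o(m)\big).$$

Hölder's inequality with $t=(1-\rho)\sqrt s$ yields $\mathbb E\tilde\Lambda^\rho\le e^{\rho(1+\rho)s/2+o(m)}$ for $\rho\in(0,1]$. Choosing $\rho=\min\{1,(1-z)/(2z)\}$,

$$\mathbb E(\tilde\Lambda/M)^\rho\le M^{-\psi(z)+o(1)}.\tag{A.1}$$

Hence $\varepsilon:=\mathbb E\min\{1,\Lambda(c_J)/M\}\le M^{-\psi(z)+o(1)}$.

Let $W=M^{-1}\sum_k\Lambda(c_k)$. Since $\pi_J=\Lambda(c_J)/(MW)$,

$$\mathbb E\pi_J\le4\varepsilon+\mathbb P(W<1/4)\le4\varepsilon+Q_0^{\otimes M}(W<1/4).$$

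The second inequality holds because $W$ is the likelihood ratio of the columns.

Under $Q_0^{\otimes M}$, the truncated average $M^{-1}\sum_k\Lambda(c_k)\mathbf 1\{\Lambda(c_k)\le M\}$ has mean at least $1-\varepsilon$ and variance at most $\varepsilon$. Once $\varepsilon\le1/4$, Chebyshev's inequality bounds the last probability by $4\varepsilon$.

**(iv)** The event $\{N\le-(\sqrt z-1)\sqrt{2m}\}$ has probability $M^{-\psi(z)-o(1)}$. On it,

$$\mathbb E[\tilde\Lambda\mid N]\le\exp\big(s/2-(\sqrt z-1)\sqrt{2ms}+o(m)\big)\le M^{1-\psi(z)+o(1)}.$$

For the second inequality, the exponent is convex in $\sqrt s$, so it suffices to check the endpoints of the range of $s$. By Markov's inequality, there is $\Lambda_0=M^{1-\psi(z)+o(1)}$ such that

$$\alpha:=Q_1(\Lambda\le\Lambda_0)\ge M^{-\psi(z)-o(1)}.$$

Let $Q_*=Q_1(\,\cdot\mid\Lambda\le\Lambda_0)$. Then $Q_1\ge\alpha Q_*$ and $Q_0\ge(\alpha/\Lambda_0)Q_*$. We may therefore generate the experiment by marking the true column with probability $\alpha$, marking each other column independently with probability $\alpha/\Lambda_0\ge M^{-1-o(1)}$, and drawing the marked columns from $Q_*$.

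Reveal the marked set, and whether $J$ belongs to it. If it does, $J$ is conditionally uniform on that set. Hence

$$H(J\mid c_1,\dots,c_M)\ge\alpha\big(1-(1-\alpha/\Lambda_0)^{M-1}\big)\log2\ge M^{-\psi(z)-o(1)}.\qquad∎$$

## Appendix B. Proof of Lemma 2

Let $\mathsf I(s)$ be the mutual information of the single-section channel in Section I-C. Put $\mathsf H(s)=m-\mathsf I(s)$ and $\mathsf D(s)=s/2-\mathsf I(s)$. These are the conditional entropy and the relative entropy in Lemma 1 when $Q_0=\mathcal N(0,1)$ and $Q_1=\mathcal N(\sqrt s,1)$.

If $s/(2m)\to z$, this experiment satisfies both (E) and (H), and

$$\mathsf H(s)=M^{-\psi(z)+o(1)}\ \ (1<z<4),\qquad\mathsf D(s)=M^{-\psi(z)+o(1)}\ \ (0<z<1).\tag{B.1}$$

The lower bounds are parts (iv) and (ii) of Lemma 1. The upper bound on $\mathsf H$ follows from part (i) and Fano's inequality. For $\mathsf D$, Jensen's inequality gives

$$\mathsf D(s)\le\mathbb E\log(1+\Lambda(c_J)/M)\le\rho^{-1}\mathbb E(\Lambda(c_J)/M)^\rho,$$

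and (A.1) applies.

The I-MMSE identity [20] states that $\mathsf I'(s)=\mathrm{mmse}(s)/2$. The function $\mathrm{mmse}$ is non-increasing and at most $1$. So $\mathsf H$ is non-increasing and $\mathsf D$ is non-decreasing. In particular, $\mathsf H(s)\le M^{-1+o(1)}$ when $z\ge4$. Monotonicity of $\mathrm{mmse}$ also shows that $\theta_t$ decreases to a fixed point.

Put $\alpha=n(e^{2\mathcal C/L}-1)$. Then $nP_\ell=\alpha v_\ell$ and $2m/\alpha=1-\Delta_R+O(1/L)$. The sum in (1.4) is a Riemann sum of a bounded monotone function, so

$$\tau_{t+1}^2=\sigma^2+\int_{\sigma^2}^{\sigma^2+P}\mathrm{mmse}(\alpha v/\tau_t^2)\,dv+O(1/L).$$

Evaluating the integral gives $\tau_{t+1}^2/\tau_t^2=1+\mathsf G(\theta_t)+O(1/L)$, where

$$\mathsf G(\theta)=\frac2\alpha\Big[\mathsf D(\alpha e^{-2\mathcal C\theta})-\mathsf H(\alpha e^{2\mathcal C(1-\theta)})\Big]-\Delta_R.$$

The function $\mathsf G$ is non-increasing, and $\mathsf G(\theta_\infty)=O(1/L)$. Also $|\Delta_R|\le M^{-b/a+o(1)}$, with equality in the exponent when $g\ne0$. For fixed $\theta\in(0,1)$, we compare the three terms of $\mathsf G$ using (B.1).

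- If $b/a\ge\Gamma$, the $\mathsf D$ term dominates for $\theta<\theta^*$, and the $\mathsf H$ term dominates for $\theta>\theta^*$.
- If $b/a<\Gamma$ and $g\ne0$, the $\mathsf D$ term dominates for $\theta<\theta_-$, and the $\mathsf H$ term dominates for $\theta>\theta_+$. Between these points, $\mathsf G(\theta)=-\Delta_R(1+o(1))$.

In every case the dominant term has magnitude at least $L^{-1/2-o(1)}$, which exceeds the $O(1/L)$ error. So $\theta_\infty$ converges to the point where $\mathsf G$ changes sign, or to the corresponding endpoint of $[0,1]$ if there is no sign change. This gives the three limits.

In case (c), fix $\epsilon>0$. For large $n$, each iteration with $\theta_t>\theta_-+\epsilon$ lowers $\theta_t$ by at least $\Delta_R/(4\mathcal C)$. Since $\theta_0=1$, we obtain $\theta_\infty\le\theta_t\le\theta_-+\epsilon$ for all $t\ge4\mathcal C/\Delta_R$. ∎
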